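\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{tv}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bp}{\mathbf{p}}
\renewcommand{\Re}{\operatorname{Re}}

\title{How Much Do Powers Help to Learn\\ a Poisson Binomial Distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far samples from the powers of a Poisson Binomial Distribution (PBD) can reduce the cost of learning the PBD itself. The $t$-th power of the PBD with parameters $p_1,\dots,p_n$ has parameters $p_1^t,\dots,p_n^t$. Fotakis, Kontonis, Krysta and Spirakis introduced queries to powers. They showed that $O(1/\eps^2)$ queries learn all powers of a Binomial, with parameter not too near $0$ or $1$, within total variation distance $\eps$. For a general PBD and no powers, Diakonikolas, Kane and Stewart showed that the sample complexity is $\Theta(\sqrt L/\eps^2)$, where $L=\ln(1/\eps)$.

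We prove that with adaptive access to the first $m\ge2$ integer powers the complexity is
\[
\Theta\Big(\frac1{\eps^2}\cdot\frac{\sqrt{L/\ln L}}{\ln\min\{m,L\}}\Big).
\]
So the second power already beats the classical lower bound, but all integer powers together save only a factor $(\ln L)^{3/2}$. The obstruction lies in the power sums of prime index, and the matching estimator uses the weights of Selberg's sieve. If rational powers are allowed, the complexity drops to $\Theta(1/\eps^2)$. All bounds count queries, in the worst case over $n$, for success probability $2/3$ and sufficiently small $\eps$.
\end{abstract}

\section{Introduction}

\subsection{The Model and the Problem}
A vector $\bp\in[0,1]^n$ defines a Poisson Binomial Distribution (PBD) of order $n$: the law of the number of successes in $n$ independent trials with success probabilities $p_1,\dots,p_n$. For real $t\ge1$, its $t$-th \emph{power} $P_t$ is the PBD defined by $(p_1^t,\dots,p_n^t)$.

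We use the query model of Fotakis, Kontonis, Krysta and Spirakis~\cite{FKKS}. The algorithm knows $n$ and a set $I\ni1$ of allowed indices. A query names an index $t\in I$, which may depend on all earlier answers, and returns a fresh sample from $P_t$. The algorithm \emph{learns} the PBD if, with probability at least $2/3$, it outputs a distribution $Q$ with $\dtv(Q,P_1)\le\eps$. Let $N^*(I,\eps)$ be the least number of queries that suffices for every $n$ and $\bp$. We write $[m]=\{1,\dots,m\}$, and $[\infty]$ for the positive integers.

\subsection{Motivation}
\paragraph{Beyond Binomials.}
If all $p_i$ equal one number in $[\eps^2/n,1-\eps^2/n]$, then $O(1/\eps^2)$ queries suffice to learn every power~\cite{FKKS}. That algorithm uses real indices, and its authors remark that integer indices do equally well. Any extension to general PBDs must at least learn $P_1$. From samples of $P_1$ alone this costs $\Theta(\eps^{-2}\sqrt{\ln(1/\eps)})$~\cite{DKSa}. With powers that lower bound no longer applies, and the one in~\cite{FKKS} is $\Omega(1/\eps^2)$. We ask whether powers can remove the extra factor, and whether it matters that the indices are integers.

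\paragraph{Noisy power sums.}
A PBD is determined by the power sums $s_j=\sum_ip_i^j$, and $P_t$ is determined by $s_t,s_{2t},s_{3t},\dots$ The parameter estimator of~\cite{FKKS} uses only the mean $s_t$ of each power. But $s_j$ also affects the shape of $P_t$ for every $t$ dividing $j$. Our bounds measure the value of this further information.

\subsection{Our Results}
Let $L=\ln(1/\eps)$ and
\[
\Psi(m,\eps)=\frac1{\eps^2}\cdot\frac{\sqrt{L/\ln L}}{\ln\min\{m,L\}}.
\]
Throughout, $\eps$ is below a sufficiently small absolute constant. We begin with the lower bound.

\begin{theorem}\label{th:lower}
Let $2\le m\le\infty$ and $n\ge\eps^{-4}$. Any algorithm that queries powers in $[m]$ and learns every PBD of order $n$ makes $\Omega(\Psi(m,\eps))$ queries in the worst case.
\end{theorem}

The hard instances are close to a Poisson distribution. Up to a tiny error, they differ only in power sums $s_j$ whose index has no divisor in $[m]$ besides $1$ and $j$. A few extra parameters, decreasing doubly exponentially, hide $s_j$ from $P_j$ at constant cost. This leaves $P_1$ as the only useful source. The bound is tight for every $m\ge2$.

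\begin{theorem}\label{th:upper}
For $2\le m\le\infty$, we have $N^*([m],\eps)=O(\Psi(m,\eps))$.
\end{theorem}

The constants in both theorems are absolute. Since an odd integer $2l+1$ is a multiple of $2+1/l$, the obstruction disappears when fractions are allowed.

\begin{theorem}\label{th:rational}
If $I\subseteq[1,\infty)$ contains all positive integers and all numbers $2+1/l$ for positive integers $l$, then $N^*(I,\eps)=\Theta(1/\eps^2)$.
\end{theorem}

\begin{center}
\begin{tabular}{lll}
Allowed powers & Order of $\eps^2N^*$ & Source\\ \hline
$P_1$ only & $\sqrt L$ & \cite{DKSa}\\
$P_1$ and $P_2$ & $\sqrt L/(\ln L)^{1/2}$ & Theorems \ref{th:lower}, \ref{th:upper}\\
all integer powers & $\sqrt L/(\ln L)^{3/2}$ & Theorems \ref{th:lower}, \ref{th:upper}\\
all rational or real powers & $1$ & Theorem \ref{th:rational}
\end{tabular}
\end{center}

The separation carries over to the simultaneous problem of~\cite{FKKS}.

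\begin{corollary}
Fix $k$. Learning all of $P_1,\dots,P_k$ within $\eps$, in the worst case over $n$, takes $\Theta_k(\eps^{-2}\sqrt L/(\ln L)^{3/2})$ queries if all integer powers are allowed. It takes $\Theta_k(\eps^{-2})$ queries if all rational powers $t\ge1$ are allowed.
\end{corollary}

Indeed, the $t$-th power of $P_i$ is $P_{it}$, so we can learn each $P_i$ separately and amplify the success probability by repetition. We make no claim about running time, and we have not optimized the constants, which are very large.

\subsection{Related Work}
Daskalakis, Diakonikolas and Servedio~\cite{DDS} learned PBDs with a number of samples independent of $n$. Diakonikolas, Kane and Stewart~\cite{DKSa} found the optimal number. Their paper and~\cite{FKKS} are the closest to ours, and we know of no earlier bound that improves on~\cite{DKSa} by using powers. From~\cite{DKSa} we take the Fourier approach, and the idea that small perturbations of a PBD with distinct parameters are again PBDs. Controlling a PBD through its power sums is the method of~\cite{Roos,DP,DKSb}.

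Recovery of numbers from exact power sums is studied in~\cite{AOSS,MSW}. For a different stronger oracle, conditional sampling, Kleinberg et al.~\cite{KSTV} show that it does not lower the cost of learning an unstructured distribution in total variation distance.

Three classical tools enter our upper bounds: Dandelin--Lobachevsky--Graeffe root squaring (see~\cite{Pan}), separation of roots by a circle and contour integration~\cite{Sch}, and Selberg's sieve weights (see~\cite{HR}). We use the weights in their familiar expansion in Ramanujan sums.

\subsection{Notation}
Let $J=L/\ln L$. We often use that $e^{O(J\ln\ln L)}=\eps^{-o(1)}$, where $o(1)$ refers to $\eps\to0$ and is uniform in everything else. The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

Let $X_t\sim P_t$ have mean $s_t$ and variance $V_t$. Then $V_t\le tV_1$ and $0\le s_1-s_t\le tV_1$. We express a generating function $\sum_xP(x)\zeta^x$ in the variable $u=1-\zeta$:
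\begin{equation}\label{eq:F}
F_t(u)=\E(1-u)^{X_t}=\prod_i(1-p_i^tu),\qquad
\log F_t(u)=-\sum_{l\ge1}\frac{s_{tl}}{l}u^l\quad(|u|<1).
\end{equation}
We write $F=F_1$.

\section{Lower Bound for Integer Powers}

\subsection{Preliminaries}
The Hellinger distance is given by $H^2(P,Q)=\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It is a metric, satisfies $H^2\le\dtv\le\sqrt2H$, and does not increase under convolution with a common law. Suppose every allowed query has $H^2\le\eta$ on two instances. Then the transcripts of $N$ adaptive queries have $H^2\le N\eta$. Indeed, conditioning on the past shows that each query multiplies $1-H^2$ by at least $1-\eta$.

The next fact follows from the fundamental lemma of the sieve \cite[Theorem 2.5]{HR} and Mertens' theorem.

\begin{fact}\label{f:sieve}
There is $c_0\in(0,1/2)$ such that, for large $x$ and $2\le z\le x^{c_0}$, every interval of length $x$ contains $\Omega(x/\ln z)$ integers with no prime factor at most $z$.
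\end{fact}

The following distribution conceals a small Poisson summand.

\begin{lemma}\label{l:mask}
Let $0<\gamma\le1/2$, and let $Y$ be the PBD with parameters $\gamma^{2^i}$, $0\le i<\kappa$. For $0\le\eta\le1$,
\[
H^2\big(Y,\;Y*\mathrm{Poi}(\eta)\big)\lesssim\eta^2\kappa/\gamma+\gamma^{2^\kappa-1}.
\]
\end{lemma}
\begin{proof}
For $0\le x\le\kappa$, the probability $Y(x)$ is at most the sum of $\gamma^k$ over integers $k$ with $x$ binary ones. This sum is at most $2\gamma^{2^x-1}$. Also $Y(x)\ge\gamma^{2^x-1}\prod_i(1-\gamma^{2^i})\ge\gamma^{2^x-1}/4$. Hence $Y(x-1)^2/Y(x)\lesssim1/\gamma$, and
\[
H^2(Y,Y*\mathrm{Ber}(\eta))\le\eta^2\sum_{x=0}^\kappa\frac{(Y(x-1)-Y(x))^2}{Y(x)}+\eta Y(\kappa)
\lesssim\frac{\eta^2\kappa}\gamma+\gamma^{2^\kappa-1}.
\]
Finally, $\dtv(\mathrm{Ber}(\eta),\mathrm{Poi}(\eta))\le\eta^2$.
\end{proof}

In this section $\|f\|$ is the sum of the absolute values of the Taylor coefficients of $f$ in $\zeta$. This norm is submultiplicative, $\|u\|=2$, and probability generating functions have norm $1$.

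\subsection{The Hard Instances}
Let $\lambda=J/8$ and $D=\lceil4J\rceil$. Let $\cS$ consist of the integers in $[3.3\lambda,3.7\lambda]$ with no prime factor at most $\min\{m,2\sqrt\lambda\}$. No $j\in\cS$ has a divisor in $[m]$ other than $1$ and $j$. Moreover,
\begin{equation}\label{eq:S}
|\cS|\gtrsim\lambda/\ln\min\{m,L\}.
\end{equation}
For $m\le(0.4\lambda)^{c_0}$ this is Fact~\ref{f:sieve}. For larger $m$ it follows from the prime number theorem, as $\cS$ contains all primes in the interval.

For a large constant $C_0$ and $\xi\in[-L,L]^{\cS}$, put
\[
\alpha=\frac{C_0\,\eps\,\lambda^{1/4}}{|\cS|^{1/2}},\qquad
e_j(u)=\sqrt{\lambda^j/j!}\;u^j,\qquad
h_\xi(u)=\alpha\sum_{j\in\cS}\xi_je_j(u)=\sum_jh_{\xi,j}u^j.
\]
Since $\lambda^j/j!\le e^\lambda$, each $|h_{\xi,j}|$ and also $\|h_\xi\|$ is at most $\eps^{1-o(1)}$. Note that $\eps^3\le\alpha^2$. Let $G(u)=\prod_{i=1}^D(1-u/(L+i))$, and let $G_k$ be the generating function of the $k$-th power of this PBD. The next lemma is proved in Appendix~\ref{a:signal}.

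\begin{lemma}\label{l:signal}
For each $\xi\in[-L,L]^\cS$ there is a PBD of order $D$ whose $k$-th power, for every integer $k\ge1$, has generating function within $O(\eps^3)$ in norm of
$G_k(u)\exp\big(k\sum_{l\ge1}h_{\xi,kl}u^l\big)$.
\end{lemma}

The instance $P^\xi$ has three blocks of parameters:
\begin{itemize}
\item the \emph{signal}, given by Lemma~\ref{l:signal};
\item the \emph{mask}, $0.9^{2^i}$ for $0\le i<\kappa$, where $\kappa=\lceil\log_2(4L)\rceil$;
\item the \emph{background}, $n'=n-D-\kappa$ parameters equal to $\lambda/n'$.
\end{itemize}
The background is within total variation distance $\lambda^2/n'=O(\eps^3)$ of $\mathrm{Poi}(\lambda)$. Let $W$ be the product of $G$ and the generating function of the mask. Up to $O(\eps^3)$ in norm, $P_1^\xi$ has generating function
\begin{equation}\label{eq:inst}
W(u)\,e^{-\lambda u}\,e^{h_\xi(u)}.
\end{equation}

\begin{lemma}\label{l:close}
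If $\xi,\xi'\in[-L,L]^\cS$ and $\|\xi-\xi'\|_2\le1$, then $H^2(P_k^\xi,P_k^{\xi'})\lesssim\alpha^2$ for every $k\in[m]$.
\end{lemma}
\begin{proof}
If $k\ge2$ and $k\notin\cS$, then $\cS$ contains no multiple of $k$. Lemma~\ref{l:signal} gives $H^2=O(\eps^3)$.

If $k\in\cS$, its only multiple in $\cS$ is $k$. Let $\eta=k|h_{\xi,k}-h_{\xi',k}|$. Up to $O(\eps^3)$, the $k$-th power of one signal is that of the other convolved with $\mathrm{Poi}(\eta)$. Lemma~\ref{l:mask} with $\gamma=0.9^k$ gives
\[
H^2\lesssim\eps^3+\alpha^2k^2\kappa\frac{\lambda^k}{k!\,0.9^k}
\le\eps^3+\alpha^2k^2\kappa\Big(\frac{e}{3.3\cdot0.9}\Big)^k\lesssim\alpha^2 .
\]

Now let $k=1$ and $\pi=\mathrm{Poi}(\lambda)$. Write the coefficient of $\zeta^x$ in $e^{-\lambda u}e_j(u)$ as $\pi(x)c_j(x)$. The $c_j$ are the orthonormal Charlier polynomials of $\pi$. Since $\pi(x-i)\le(x/\lambda)^i\pi(x)$, the coefficient of $\zeta^x$ in $e^{-\lambda u}u^j$ has modulus at most $\pi(x)(1+x/\lambda)^j$. This is at most $\pi(x)\eps^{-o(1)}$ for $x\le10L$ and $j\le12\lambda$.

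In $e^{-\lambda u}e^{h_\xi}$, replace $e^{h_\xi}$ by $1+h_\xi+h_\xi^2/2+h_\xi^3/6$. Then delete the coefficients with $x>10L$, and rescale to total mass $1$. Each step costs $O(\eps^3)$ in norm. For the deletion, use $12\lambda\le L$ and $\sum_{x>9L}\pi(x)\le\eps^3$. The result is a probability distribution
\[
\pi_\xi(x)=\pi(x)\Big(1+\alpha\sum_j\xi_jc_j(x)+O(\eps^{2-o(1)})\Big)\ge\pi(x)/2,\qquad 0\le x\le10L.
\]
Orthonormality gives $H^2(\pi_\xi,\pi_{\xi'})\lesssim\alpha^2$. By \eqref{eq:inst}, $P_1^\xi$ is within $O(\eps^3)$ of the convolution of $\pi_\xi$ with a fixed law, which finishes the proof.
\end{proof}

Let $a(x)\in\mathbb R^\cS$ have as its $j$-th entry the coefficient of $\zeta^x$ in $We^{-\lambda u}e_j$. By \eqref{eq:inst},
\begin{equation}\label{eq:linear}
\sum_x\big|P_1^\xi(x)-P_1^0(x)-\alpha\langle\xi,a(x)\rangle\big|\le\eps^{2-o(1)}.
\end{equation}

\begin{lemma}\label{l:far}
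$\sum_x\|a(x)\|_2\gtrsim|\cS|^{1/2}\lambda^{-1/4}$.
\end{lemma}
\begin{proof}
Let $\zeta=e^{i\theta}$ with $|\theta|\le\pi$. The parameters of $W$ have bounded sum and are at distance at least $0.06$ from $1/2$. As $1\ge|1-pu|\ge|1-2p|$, we get $|W|\asymp1$.

Next, $|e^{-\lambda u}e_j(u)|^2=e^{-b}b^j/j!$ with $b=4\lambda\sin^2(\theta/2)$. By Stirling's formula this is at most $j^{-1/2}\exp(-(\sqrt b-\sqrt j)^2)$, and it is $\Omega(j^{-1/2})$ when $|\sqrt b-\sqrt j|\le1$. The angle $\theta_j>0$ at which $b=j$ is bounded away from $0$ and $\pi$. So $|\sqrt b-\sqrt j|\asymp\sqrt\lambda\,\big||\theta|-\theta_j\big|$.

Parseval's identity now gives $\sum_xa_j(x)^2\gtrsim1/\lambda$, and Fourier inversion gives $|a_j(x)|\lesssim\lambda^{-3/4}$. Therefore
\[
\sum_x\|a(x)\|_2\ge\frac{\sum_x\|a(x)\|_2^2}{\max_x\|a(x)\|_2}\gtrsim\frac{|\cS|/\lambda}{|\cS|^{1/2}\lambda^{-3/4}}.\qedhere
\]
\end{proof}

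\subsection{The Proof of Theorem~\ref{th:lower}}
The loss does not split over the coordinates of $\xi$, so we use a Gaussian prior and a separate two-point argument for each $x$. Suppose an algorithm makes at most $c/\alpha^2$ queries. Draw a standard Gaussian $\xi\in\mathbb R^\cS$ and run the algorithm on $P^\xi$. If $\xi\notin[-L,L]^\cS$, which has probability $o(1)$, set $P^\xi=P^0$. Let $Q$ be the output.

Fix $x$ with $a(x)\ne0$. Let $\delta=0.01$ and $\xi'=\xi+\delta a(x)/\|a(x)\|_2$. For a vector $z$, let $E_x(z)$ be the event
\[
\big|Q(x)-P_1^0(x)-\alpha\langle z,a(x)\rangle\big|<\alpha\delta\|a(x)\|_2/2,
\]
and let $q=\Pr[E_x(\xi)]$. The laws of $\xi$ and $\xi'$ are within $\delta$ in total variation. So a run on $P^{\xi'}$ satisfies $E_x(\xi')$ with probability at least $q-\delta$. By Lemma~\ref{l:close}, if $c$ is small, a run on $P^\xi$ satisfies $E_x(\xi')$ with probability at least $q-2\delta$. The events $E_x(\xi)$ and $E_x(\xi')$ are disjoint, so $q\le0.51$.

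Give $x$ weight proportional to $\|a(x)\|_2$. The weighted fraction of $x$ for which $E_x(\xi)$ fails has mean at least $0.49$. It is thus at least $0.1$ with probability above $0.43$. When this happens and $\xi\in[-L,L]^\cS$, \eqref{eq:linear} and Lemma~\ref{l:far} give
\[
2\dtv(Q,P_1^\xi)\ge\frac{\alpha\delta}{20}\sum_x\|a(x)\|_2-\eps^{2-o(1)}>2\eps,
\]
provided $C_0$ is large. So the algorithm fails with probability above $1/3$ on some instance. Finally, $1/\alpha^2\gtrsim\Psi(m,\eps)$ by \eqref{eq:S}. \qed

\section{Upper Bound for Integer Powers}
We obtain error $O(\eps)$. Rescaling $\eps$ changes the query bounds by a constant factor.

\subsection{Preliminaries}
Both upper bounds begin by finding a vector $\bp'$ that is consistent with a first batch of samples. The procedure takes a finite set $T\subseteq[1,3L]$ containing $1$ and $2$. It also takes weights $w_t\in[1,3L]$, with $w_t=t$ for integer $t$ and $\sum_{t\in T}w_t^{-2}=O(1)$. Let $\sigma_0$ be a large constant.

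\paragraph{Algorithm 1 (Consistent Vector).}
\begin{enumerate}
\item Draw $O(1)$ samples from $P_1$ and $P_2$. Let $\sigma^2$ and $\tau$ be one plus the respective sample variances. If $\sigma\le\sigma_0$, output the empirical distribution of $O(\eps^{-2})$ samples from $P_1$ and stop.
\item For $t\in T$, draw $\lceil(\eps w_t)^{-2}\rceil$ samples from $P_t$. Let $\hat P_t,\hat s_t,\hat F_t$ be their empirical distribution, mean and generating function.
\item Return any $\bp'\in[0,1]^n$ whose powers satisfy these conditions:
\begin{enumerate}
\item[(C0)] $1+V_1\in[\sigma^2/2,2\sigma^2]$ and $1+V_2\in[\tau/2,2\tau]$.
\item[(C1)] $|\hat s_t-s_t|\le C\eps w_t^2\sqrt{V_t}$ for $t\in T$.
\item[(C2)] $|\hat P_t(x)^{1/2}-P_t(x)^{1/2}|\le C\eps w_t^2(1+|x-s_t|)$ for $t\in T$ and all $x$.
\item[(C3)] If $\sigma^2>L^{1.1}$, then $|\hat F_t(v)/F_t(v)-1|\le C\eps t^2e^{16t\sigma^2r_t^2}$ for integers $t\le L^{0.01}$ in $T$ and $|v|\le r_t$. Here $r_1=\sqrt J/\sigma$, and $r_t=100L/\sigma^2$ for $t\ge2$.
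\end{enumerate}
\end{enumerate}

\begin{lemma}\label{l:pilot}
Algorithm 1 makes $O(\eps^{-2})$ queries. With probability at least $0.95$, the true vector $\bp$ satisfies (C0)--(C3).
\end{lemma}
\begin{proof}
A PBD of variance $V$ has fourth central moment at most $3V^2+V$, so (C0) follows from Chebyshev's inequality, as in~\cite{DDS}. So do (C1) and (C2), by a union bound, because $\E(\hat P_t(x)^{1/2}-P_t(x)^{1/2})^2\le\eps^2w_t^2$.

For (C3), let $|v|=2r_t\le1/2$. Then $\E|\hat F_t(v)/F_t(v)-1|^2\le\eps^2t^2e^{32t\sigma^2r_t^2}$ by \eqref{eq:K} below. By Cauchy's formula, the supremum over $|v|\le r_t$ is at most twice the mean modulus over $|v|=2r_t$. Now apply Markov's inequality to the mean square. In (C1)--(C3), the failure probability for the index $t$ is $O(C^{-2}w_t^{-2})$.
\end{proof}

We condition on this event. If $\sigma\le\sigma_0$, then $\sum_x\sqrt{P_1(x)}=O(1)$ by Cauchy--Schwarz, and the empirical distribution has expected error $O(\eps)$. So assume $\sigma>\sigma_0$, which gives $\sigma^2/3\le V_1\le2\sigma^2$. \emph{Primed quantities refer to $\bp'$.} Every bound below that is stated for $\bp$ alone also holds for $\bp'$.

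The noise in an empirical generating function is measured by
\[
A_t(v)^2=\E|1-v|^{2X_t}=\prod_i\big(|1-p_i^tv|^2+p_i^t(1-p_i^t)|v|^2\big),
\]
and the relative noise by
\begin{equation}\label{eq:K}
K_t(v)=\frac{A_t(v)^2}{|F_t(v)|^2}=\prod_i\Big(1+\frac{p_i^t(1-p_i^t)|v|^2}{|1-p_i^tv|^2}\Big),
\qquad K_t(v)\le e^{4V_t|v|^2}\ \text{ if }|v|\le\tfrac12.
\end{equation}
The next lemma is proved in Appendix~\ref{a:compare}.

\begin{lemma}\label{l:compare}
Let $t\in T$, $t\le\sigma$, $v\neq1$ and $Y=\max\{|1-v|,|1-v|^{-1}\}$. Then
\[
|F_t(v)-F_t'(v)|\lesssim\eps w_t^2\sigma^6Y^4\big(A_t(v)+A_t'(v)\big).
\]
\end{lemma}

We estimate $F$ on the two circles $\zeta=e^{\pm1/\sigma+i\theta}$, $|\theta|\le\pi$. A \emph{point} means a value $u=1-\zeta$ with $\zeta$ on one of them. At a point we write
\[
B=\sigma^2|u|^2,\qquad M=|\zeta|^{\hat s_1}.
\]
Every point satisfies $|\theta|\lesssim|u|\le3$ and
\begin{equation}\label{eq:re}
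2\Re u=|u|^2+1-|\zeta|^2,\qquad\big|1-|\zeta|^2\big|\le3/\sigma .
\end{equation}
We have $1\le\E e^{z(X_1-s_1)}\le e^{z^2V_1}$ for real $|z|\le1$. Also, each factor of $A_1(u)^2$ equals $1-p_i+p_i|\zeta|^2\le2$. It follows that
\begin{equation}\label{eq:decay}
A_1(u)\asymp M,\qquad|F(u)|\le A_1(u)e^{-V_1|u|^2/4}\lesssim Me^{-B/12}.
\end{equation}

\begin{lemma}\label{l:invert}
For a function $\Phi$ on the two circles, let $\Delta(\Phi)=\sigma\sum_\pm\int|\Phi(u)-F(u)|^2M^{-2}\,d\theta$. From $\Phi$ one can construct a distribution $Q$ with $\dtv(Q,P_1)\lesssim\sqrt{\Delta(\Phi)}$.
\end{lemma}
\begin{proof}
For $0\le x\le n$ let $\tilde Q(x)=\frac1{2\pi}\int\Phi\,\zeta^{-x}d\theta$, using the outer circle if $x\ge\hat s_1$ and the inner one otherwise. Bessel's inequality gives $\sum_x|\tilde Q(x)-P_1(x)|^2e^{2|x-\hat s_1|/\sigma}\le\Delta/\sigma$. By Cauchy--Schwarz, $\|\tilde Q-P_1\|_1\lesssim\sqrt\Delta$. Take a distribution $Q$ nearest to $\tilde Q$ in $\ell_1$.
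\end{proof}

Call a quantity at a point \emph{negligible} if it is $O(\eps M/(1+B))$. Negligible errors contribute $O(\eps^2)$ to $\Delta$. By \eqref{eq:decay}, both $F$ and $F'$ are negligible where $B\ge25L$.

\subsection{Discussion and Main Lemmas}
The second power helps through the root-squaring identity
\begin{equation}\label{eq:graeffe}
F(u)=F_2(u^2)/F(-u).
\end{equation}
Both terms on the right have smaller relative noise than the left side. If $V_2$ is large, this settles all high frequencies. Otherwise, we show that $\log(F/F')$ is close to a polynomial whose exponents have no small prime factor. A sieve then estimates this polynomial with reduced variance.

We distinguish the \emph{Gaussian} regime $\sigma^2>L^{1.1}$, the \emph{mixed} regime $\sigma^2\le L^{1.1}$, $\tau>\sigma$, and the \emph{Poisson} regime $\sigma^2\le L^{1.1}$, $\tau\le\sigma$.

\begin{lemma}\label{l:square}
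At every point with $|u|\ge\sigma^{-1/5}$ we have $\Re u\ge|u|^2/4$, and
\[
\frac{A_2(u^2)}{|F(-u)|}\lesssim Me^{-cB},\qquad
|F(u)|\,\frac{A_1(-u)}{|F(-u)|}\lesssim Me^{-cV_2|u|^4}.
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:re}. We square the other two and compare factor by factor with $A_1(u)^2$. For a parameter $p$, put $a=|1-pu|^2$, $b=|1+pu|^2$ and $g=p(1-p)|u|^2$. The factor of $A_1(u)^2$ is $a+g\le2$.

By \eqref{eq:re}, $b\ge\frac12+p(1+p)|u|^2$, while $p(1+p)|u|^2\le18$. So the factor of the first expression is
\[
a+g\,\frac{p(1+p)|u|^2}{b}\le a+\frac{36}{37}g\le(a+g)e^{-g/74}.
\]
Next, $b-a=4p\Re u\ge p|u|^2$ and $b\le16$. So the factor of the second expression is
\[
\frac{a(b+g)}b=a+g-\frac{g(b-a)}b\le(a+g)e^{-p^2(1-p)|u|^4/32}.
\]
Multiply over all parameters, and use $\sum_ip_i^2(1-p_i)\ge V_2/2$.
\end{proof}

\begin{lemma}\label{l:mixed}
In the mixed regime, $F(u)-F'(u)$ is negligible at every point with $|u|\ge\sigma^{-1/5}$.
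\end{lemma}
\begin{proof}
Fix one circle and let $\gamma=\eps M\sigma^6e^{-c\sigma^{1/5}}$ for a small $c$. This is negligible, as $B\le9\sigma^2$. Let $f=\min\{|F(u)|,|F'(u)|\}$. Here $V_2,V_2'\ge\sigma/3$, so both bounds in Lemma~\ref{l:square} are $O(Me^{-c\sigma^{1/5}})$. At $v=-u$ and $v=u^2$, Lemma~\ref{l:compare} applies with $Y=O(1)$. Thus, if $Z$ is either $F(-u)$ or $F_2(u^2)$,
\[
|Z-Z'|\lesssim(\gamma/f)(|Z|+|Z'|).
\]
Wherever $f\ge C\gamma$, identity \eqref{eq:graeffe} gives $F(u)/F'(u)=1+O(\gamma/f)$, and hence $|F(u)-F'(u)|\lesssim\gamma$.

At $|u|=\sigma^{-1/5}$, \eqref{eq:K} gives $f\gtrsim Me^{-4\sigma^{1.6}}\ge M\eps^{o(1)}$, so $f>C\gamma$. As $|\theta|$ grows, $|u|$ increases and neither $|F|$ nor $|F'|$ increases. If $f$ ever reaches $C\gamma$, both moduli are $O(\gamma)$ at that angle, and therefore at all larger angles.
\end{proof}

Let $\Lambda(v)=\sum_i\log(1-p_iv)-\sum_i\log(1-p_i'v)$, with principal logarithms. Call an integer $j\ge2$ \emph{covered} if $j=tl$ for an integer $l$ and some $t\in T$ with $2\le t\le\sigma^{0.03}$ and $w_t\le j$. Even integers are covered. The next lemma is proved in Appendix~\ref{a:poisson}.

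\begin{lemma}\label{l:poisson}
In the Poisson regime there is a polynomial $h$ of degree at most $200L/\ln\sigma$, whose exponents are integers $j\ge2$ that are not covered, such that
\[
\Lambda(v)=h(v)+O(\eps e^{\sigma^{1.3}})\qquad\text{for }|v|\le3,\ \Re v\le0.
\]
Moreover, $F(u)-F'(u)e^{h(u)}$ is negligible at every point with $|u|\ge\sigma^{-1/5}$ and $|h(u)|\le1$.
\end{lemma}

For the rest of this section, $R=\min\{m,\lfloor L^{0.01}\rfloor\}$ and $T=[R]$. Call a positive integer \emph{rough} if it has no prime factor at most $R$. Rough integers are odd. If a point has $B>L^{0.95}$, then $\sigma^2\ge L^{0.95}/9$, so $R\le\sigma^{0.03}$. Outside the Gaussian regime such a point also has $|u|\ge L^{-0.075}\ge\sigma^{-1/5}$.

\begin{lemma}\label{l:structure}
In the Poisson and Gaussian regimes there is a polynomial $h$ with rough exponents such that, at every point with $L^{0.95}<B\le25L$ and for every $v$ with $|v|=|u|$:
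\begin{enumerate}
\item[(a)] $|h(v)|\le\eps\exp\big(O(J\ln(2+B/J))\big)\le\eps^{1-o(1)}$;
\item[(b)] $F(v)/F'(v)=1+h(v)+O(\eps e^{L^{0.92}})$ if $\Re v\le0$;
\item[(c)] $F(u)-F'(u)(1+h(u))$ is negligible.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that such a point exists. Let $r=\min\{1/2,\sqrt J/\sigma\}$. For (a) it suffices that $\deg h=O(J)$ and $|h|\le\eps e^{O(J)}$ on the circle of radius $r$. Indeed, outside that circle $h$ grows by at most $(|v|/r)^{\deg h}$, and $|v|/r\le6+\sqrt{B/J}$.

\emph{Poisson regime.} Take $h$ from Lemma~\ref{l:poisson}. It has rough exponents and degree $O(J)$. On $|v|\le r$, Lemma~\ref{l:compare} and \eqref{eq:K} give $|F/F'-1|\le\eps e^{O(J)}$. Since $\Lambda(0)=0$, the same bound holds for $|\Lambda|$. As $\sigma^{1.3}\le L^{0.72}$, it holds for $|h|$ on the left half of the circle. Since $h$ is odd, it holds on the whole circle. This proves (a). Then (b) and (c) follow from Lemma~\ref{l:poisson} and $e^h=1+h+O(\eps^{2-o(1)})$.

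\emph{Gaussian regime.} Let $\bar u=5\sqrt L/\sigma\le L^{-0.04}$. Then $|u|\le\bar u$, and $r_t=(2\bar u)^2$ for $t\ge2$. For $2\le t\le R$, (C3) gives $|\log(F_t/F_t')|\le\eta$ on $|v|\le r_t$, where $\eta=\eps e^{O(L^{0.91})}$. By \eqref{eq:F} and Cauchy's estimate,
\[
|s_{tl}-s_{tl}'|/l\le\eta(2\bar u)^{-2l}\le\eta(2\bar u)^{-tl}.
\]
So the terms of $\Lambda$ whose exponents are not rough sum to $O(\eta)$ on $|v|\le\bar u$. Since $|s_j-s_j'|\lesssim j\sigma^2$, the terms with $j>30J$ sum to $O(\sigma^2\bar u^{30J})=O(L\bar u^{30J-2})=O(\eps)$.

Let $h$ consist of the remaining terms, so that $\Lambda=h+O(\eta)$ on $|v|\le\bar u$. Condition (C3) for $t=1$ bounds $|h|$ by $\eps e^{O(J)}$ on $|v|=r$. This proves (a), and (b) follows with no restriction on $\Re v$. Taking $v=u$ and using \eqref{eq:decay} gives (c).
\end{proof}

By (a), (c) and \eqref{eq:decay}, there is a constant $C_1$ such that $F-F'$ is negligible wherever $B>C_1J$. It remains to handle $L^{0.95}<B\le C_1J$.

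Let $\mathcal U$ be the set of roots of unity whose order is odd, squarefree and at most $R$. With $\mu$ and $\varphi$ the M\"obius and Euler functions, put
\[
S=\sum_{d\le R,\ d\text{ odd}}\frac{\mu(d)^2}{\varphi(d)},\qquad
c_\omega=\frac{\mu(d)}{\varphi(d)S}\quad\text{for }\omega\in\mathcal U\text{ of order }d.
\]
The standard inequality $\sum_{d\le R}\mu(d)^2/\varphi(d)\ge\ln R$ gives $S\ge\frac12\ln R$. If $j$ is coprime to $d$, the $j$-th powers of the primitive $d$-th roots of unity sum to $\mu(d)$. Hence
\begin{equation}\label{eq:selberg}
\sum_\omega c_\omega\omega^j=1\ \text{ for rough }j,\qquad
\sum_\omega c_\omega^2=\frac1S,\qquad\sum_\omega|c_\omega|\le R.
\end{equation}
At a point $u$, choose signs $\iota_\omega=\pm1$ so that $v_\omega=\iota_\omega\omega u$ has $\Re v_\omega\le0$.

\paragraph{Algorithm 2 (Sieved Estimator).}
\begin{enumerate}
\item Run Algorithm 1 with $T=[R]$.
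\item Draw $N=\lceil\eps^{-2}\sqrt J/\ln R\rceil$ new samples from $P_1$. Let $\tilde F$ be their empirical generating function.
\item Where $B\le L^{0.95}$, set $\Phi=\tilde F$. Where $L^{0.95}<B\le C_1J$ and the regime is not mixed, set
\[
\Phi(u)=F'(u)\Big(1+\sum_{\omega\in\mathcal U}\iota_\omega c_\omega\Big(\frac{\tilde F(v_\omega)}{F'(v_\omega)}-1\Big)\Big).
\]
Everywhere else, set $\Phi=F'$.
\item Output the distribution given by Lemma~\ref{l:invert}.
\end{enumerate}

\subsection{The Proof of Theorem~\ref{th:upper}}
Algorithm 2 makes $O(\Psi(m,\eps))$ queries. Wherever it sets $\Phi=F'$, we have shown that the error is negligible. Wherever it sets $\Phi=\tilde F$, the mean squared error is at most $A_1(u)^2/N\lesssim M^2/N$. Consider a point where the sieve is used.

\emph{Bias.} By \eqref{eq:selberg} and the oddness of $h$, we have $h(u)=\sum_\omega\iota_\omega c_\omega h(v_\omega)$. By Lemma~\ref{l:structure}(b) and (c), the bias is a negligible term plus $O(|F'(u)|R\eps e^{L^{0.92}})$. The latter is negligible by \eqref{eq:decay}, because $B>L^{0.95}$.

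\emph{Variance.} For $v,z$ of modulus $|u|$ in the closed left half-plane, define
\[
K(v,z)=\frac{\E\big[(1-v)^{X_1}(1-\bar z)^{X_1}\big]}{F(v)\overline{F(z)}}=\prod_i\big(1+y_i(v)\overline{y_i(z)}\big),
\qquad y_i(v)=\frac{\sqrt{p_i(1-p_i)}\,v}{1-p_iv}.
\]
Since $|1-p_iv|^2\ge1+p_i^2|u|^2$,
\[
K(v,v)\le K^*:=\prod_i\Big(1+\frac{p_i(1-p_i)|u|^2}{1+p_i^2|u|^2}\Big).
\]
We have $|y_i|\le2$ and $|y_i(v)-y_i(z)|^2\gtrsim p_i(1-p_i)|v-z|^2$. The identity $|1+a\bar b|^2=(1+|a|^2)(1+|b|^2)-|a-b|^2$ therefore gives
\[
|K(v,z)|\le K^*e^{-c\sigma^2|v-z|^2}.
\]
The numbers $\iota_\omega\omega$ are distinct roots of unity of order at most $2R$. So distinct $v_\omega$ are $\Omega(|u|/R^2)$ apart. Also $|F(v_\omega)|\asymp|F'(v_\omega)|$ by Lemma~\ref{l:structure}. Expanding the second moment and using \eqref{eq:selberg},
\[
\operatorname{Var}\Phi(u)\lesssim\frac{|F'(u)|^2K^*}{N}\Big(\frac1S+R^2e^{-cB/R^4}\Big)\lesssim\frac{|F'(u)|^2K^*}{N\ln R}.
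\]

We claim that $|F'(u)|^2K^*\lesssim M^2$. We have $K^*\le e^{2B}\le\eps^{-o(1)}$, and $|F'(u)-F(u)|\le\eps^{1-o(1)}M$ by Lemma~\ref{l:structure}. So it suffices to show $|F(u)|^2K^*\lesssim A_1(u)^2$. If $\Re u\ge0$, this holds factor by factor, since $|1-p_iu|^2\le1+p_i^2|u|^2$. If $\Re u<0$, then \eqref{eq:re} gives $|u|^2\le3/\sigma$ and $|\Re u|\le2/\sigma$. In that case $\ln K^*-\ln K_1(u)\lesssim V_1|u|^2|\Re u|\lesssim1$. This proves the claim.

\emph{Total error.} The angles with $B\le b$ have measure $O(\sqrt b/\sigma)$. Hence
\[
\E\Delta(\Phi)\lesssim\eps^2+\frac{L^{0.475}}N+\frac{\sqrt J}{N\ln R}\lesssim\eps^2.
\]
Markov's inequality and Lemmas~\ref{l:pilot} and~\ref{l:invert} give error $O(\eps)$ with probability at least $2/3$. \qed

\section{Upper Bound for Rational Powers}

\subsection{Preliminaries}
Let $T$ consist of the integers in $[1,3L]$ and the numbers $2+1/l$ for integers $2\le l\le3L$. Give $2+1/l$ the weight $l$. Every integer $j\in[2,3L]$ is now covered: use $t=2$ if $j$ is even, and $t=2+1/l$ if $j=2l+1$. Since $\sigma_0$ is large, $200L/\ln\sigma\le3L$. So the polynomial $h$ of Lemma~\ref{l:poisson} is zero.

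\subsection{The Proof of Theorem~\ref{th:rational}}
Run Algorithm 1 with this $T$ and take $\Phi=F'$. By Lemmas~\ref{l:pilot} and~\ref{l:invert}, it suffices to show that $F-F'$ is negligible at every point with $B<25L$.

Suppose $|u|\le1/2$. By (C1), $|s_j-s_j'|\lesssim\eps j^3\sigma$ for $j\le3L$. For larger $j$ we have $|s_j-s_j'|\lesssim j\sigma^2$. Summing \eqref{eq:F} gives
\[
|\Lambda(u)|\lesssim\eps\sigma|u|+2^{-3L}\sigma^2|u|^2\lesssim\eps(1+B).
\]
Since $|e^a-e^b|\le|a-b|\max\{|e^a|,|e^b|\}$, \eqref{eq:decay} gives $|F-F'|\lesssim\eps M(1+B)e^{-B/12}$. This is negligible.

Suppose $|u|>1/2$. Then $\sigma^2<100L$, so the regime is mixed or Poisson. Apply Lemma~\ref{l:mixed}, or Lemma~\ref{l:poisson} with $h=0$.

For the lower bound, take $n=1$ and $p_1\in\{1/2,1/2+3\eps\}$. The first powers are $3\eps$ apart. For every real $t\ge1$, the $t$-th powers have $H^2\lesssim\eps^2t^2(3/4)^t\lesssim\eps^2$. So $\Omega(\eps^{-2})$ queries are needed. \qed

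\begin{thebibliography}{99}
\bibitem{AOSS} N.~Anari, S.~Oveis Gharan, A.~Saberi and N.~Srivastava. Approximating the largest root and applications to interlacing families. arXiv:1704.03892, 2017.
\bibitem{DDS} C.~Daskalakis, I.~Diakonikolas and R.~A. Servedio. Learning Poisson binomial distributions. \emph{Algorithmica}, 72(1):316--357, 2015.
\bibitem{DP} C.~Daskalakis and C.~H. Papadimitriou. Sparse covers for sums of indicators. \emph{Probab. Theory Related Fields}, 162:679--705, 2015.
\bibitem{DKSa} I.~Diakonikolas, D.~M. Kane and A.~Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. In \emph{COLT}, pages 831--849, 2016. arXiv:1505.00662.
\bibitem{DKSb} I.~Diakonikolas, D.~M. Kane and A.~Stewart. Properly learning Poisson binomial distributions in almost polynomial time. In \emph{COLT}, pages 850--878, 2016.
\bibitem{FKKS} D.~Fotakis, V.~Kontonis, P.~Krysta and P.~Spirakis. Learning powers of Poisson binomial distributions. arXiv:1707.05662, 2017.
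\bibitem{HR} H.~Halberstam and H.-E. Richert. \emph{Sieve Methods}. Academic Press, 1974.
\bibitem{KSTV} J.~Kleinberg, A.~Saberi, X.~Tan and G.~Velegkas. Learning distributions from multiple data providers. arXiv:2607.24732, 2026.
\bibitem{MSW} H.~Mel\'anov\'a, B.~Sturmfels and R.~Winter. Recovery from power sums. arXiv:2106.13981, 2021.
\bibitem{Pan} V.~Y. Pan. New progress in classic area: polynomial root-squaring and root-finding. arXiv:2206.01727, 2022.
\bibitem{Roos} B.~Roos. Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. \emph{Theory Probab. Appl.}, 45(2), 2000.
\bibitem{Sch} A.~Sch\"onhage. The fundamental theorem of algebra in terms of computational complexity. Technical report, University of T\"ubingen, 1982.
\end{thebibliography}

\appendix
\section{Appendix: Lower Bound for Integer Powers}
\subsection{The Proof of Lemma~\ref{l:signal}}\label{a:signal}
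Let $G^\xi$ be the Taylor polynomial of degree $D$ of $Ge^{h_\xi}$ at $u=0$. On $|u|=6L$ we have $|G|\le7^D=\eps^{-o(1)}$. There we also have $|h_\xi|\le\eps^{1/2-o(1)}$, because $L^{4\lambda}=\eps^{-1/2}$. Cauchy's estimates give $|G^\xi-G|\le\eps^{1/2-o(1)}$ on $|u|\le3L$.

At the points $u=L+i+\frac12$, $0\le i\le D$, the polynomial $G$ alternates in sign, and
\[
|G(u)|\ge\frac{i!\,(D-i)!}{(4L)^D}\ge\Big(\frac D{8eL}\Big)^D=\eps^{o(1)}.
\]
So $G^\xi$ also alternates in sign there, and it has $D$ real roots larger than $L$. Since $G^\xi(0)=1$, it is the generating function of a PBD with $D$ parameters in $(0,1/L)$.

Let $s_j^\xi$ be the power sums of these parameters. The Taylor coefficients of $\log G^\xi$ and $\log G+h_\xi$ agree through degree $D$. Thus $s_j^\xi-s_j^0=-jh_{\xi,j}$ for $j\le D$. For $j>D$ we have $h_{\xi,j}=0$ and $|s_j^\xi-s_j^0|\le DL^{-j}$.

For these parameters the series in \eqref{eq:F} converges in norm. So the $k$-th power has generating function $G_k\exp(k\sum_lh_{\xi,kl}u^l+E)$, where
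\[
\|E\|\le\sum_{j>D}D(2/L)^j\le\eps^{4-o(1)}.
\]
The other term in the exponent has norm $o(1)$, and the lemma follows. \qed

\section{Appendix: Upper Bounds}
\subsection{The Proof of Lemma~\ref{l:compare}}\label{a:compare}
By (C1), $|s_t-s_t'|\le\sigma$. So (C2) gives
\[
|P_t(x)-P_t'(x)|\lesssim\eps w_t^2\Big((\sigma+|x-s_t|)\sqrt{P_t(x)}+(\sigma+|x-s_t'|)\sqrt{P_t'(x)}\Big).
\]
Put $y=|1-v|^2$. Since $\sum_x(\sigma+|x-s_t|)^{-2}\lesssim1$, Cauchy--Schwarz gives
\[
\sum_x(\sigma+|x-s_t|)\sqrt{P_t(x)}\,|1-v|^x\lesssim A_t(v)\big(\E(\sigma+|X^*-s_t|)^4\big)^{1/2},
\]
where $X^*$ has law proportional to $P_t(x)y^x$. This law is a PBD, in which each parameter $a=p_i^t$ becomes $a^*=ay/(1-a+ay)$. Both $|a^*-a|$ and $a^*(1-a^*)$ are at most $a(1-a)Y^2$. So $|\E X^*-s_t|$ and $\operatorname{Var}X^*$ are at most $V_tY^2\le2\sigma^3Y^2$. The last display is therefore $O(A_t(v)\sigma^6Y^4)$. The primed sum is bounded in the same way. \qed

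\subsection{The Proof of Lemma~\ref{l:poisson}}\label{a:poisson}
\emph{Splitting the parameters.} In this regime $V_2,V_2'\le2\sigma$. So for every $a>0$, the two vectors have $O(\sigma/a^2)$ entries in $[a,3/4]$. We can therefore choose $\rho\in[\sigma^{-0.01},2\sigma^{-0.01}]$ with $|p/\rho-1|\ge\sigma^{-2}$ for every entry $p$ of either vector: only $O(\sigma^{1.02})$ intervals of length $O(\sigma^{-2})$ are excluded. Call an entry \emph{small} if it is below $\rho$, and \emph{large} otherwise. Let $d_j$ be the sum of the $j$-th powers of the small entries of $\bp$, minus the same sum for $\bp'$.

\emph{Covered power sums.} Let $t\in T$ with $2\le t\le\sigma^{0.03}$, and let $|z|=\rho^{-t}$. We bound the factors of $K_t(z)$ in three ranges.
\begin{itemize}
\item If $p\ge3/4$, then $|1-p^tz|\ge p^t|z|/2$. The factor is at most $1+4(p^{-t}-1)\le p^{-4t}$. These entries contribute $O(t\sigma)$ to $\ln K_t$.
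\item If $p\le\rho^2$, then $|1-p^tz|\ge1/2$. The factor is at most $1+4(p/\rho^2)^t\le1+4p^2/\rho^4$. These entries contribute $O(\sigma^{1.04})$.
\item The other $O(\sigma^{1.04})$ entries have $|1-p^tz|\ge\sigma^{-2}$. Each contributes $O(t\ln\sigma)$.
\end{itemize}
Thus $K_t(z),K_t'(z)\le e^{\sigma^{1.1}}$. By Lemma~\ref{l:compare}, on this circle
\[
F_t/F_t'=1+O(\eta_t),\qquad\eta_t=\eps w_t^2e^{\sigma^{1.2}}=o(1).
\]
By Rouch\'e's theorem, the two vectors have equally many large entries. The principal logarithm $g_t$ of $F_t/F_t'$ is analytic near the circle and is $O(\eta_t)$ on it. For each large entry write $1-p^tz=-p^tz\,(1-1/(p^tz))$. The powers of $z$ cancel in the ratio, so for $l\ge1$ the Laurent coefficient of $z^l$ in $g_t$ is $-d_{tl}/l$. Hence $|d_{tl}|/l\lesssim\eta_t\rho^{tl}$, and
\begin{equation}\label{eq:covered}
\sum_{j\text{ covered}}\frac{|d_j|\,3^j}{j}\lesssim\eps e^{\sigma^{1.2}}\sum_jj^2(3\rho)^j\lesssim\eps e^{\sigma^{1.2}}.
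\end{equation}

\emph{Large entries.} Let $\Gamma$ be the boundary of $\{z:|z|\le\rho^{-2},\ \Re z\ge1/2\}$. The zeros of $F_2$ and $F_2'$ inside $\Gamma$ are the numbers $p^{-2}$ with $p$ large. On the straight part of $\Gamma$ we have $|1-p^2z|\ge1/2$ for all $p\in[0,1]$. So $\ln K_2\le4V_2\rho^{-4}\le\sigma^{1.1}$ there, and Lemma~\ref{l:compare} gives $g_2=O(\eta_2)$ on all of $\Gamma$.

Fix $v$ with $|v|\le3$ and $\Re v\le0$. Let $f(z)$ be either $z^{-1/2}$ or $\log(1-vz^{-1/2})$. For $\Re z>0$, the number $-vz^{-1/2}$ lies in the sector $|\arg|\le3\pi/4$. So $f$ is analytic there, and its derivative is $O(1)$ on $\Gamma$. The residue theorem and integration by parts give
\begin{equation}\label{eq:large}
\sum_{p_i>\rho}f(p_i^{-2})-\sum_{p_i'>\rho}f\big((p_i')^{-2}\big)
=\frac1{2\pi i}\oint_\Gamma f\,dg_2=-\frac1{2\pi i}\oint_\Gamma g_2\,df=O(\rho^{-2}\eta_2).
\end{equation}
The second choice of $f$ bounds the contribution of the large entries to $\Lambda(v)$. The first choice, with $|s_1-s_1'|\lesssim\eps\sigma$, gives $|d_1|\lesssim\rho^{-2}\eta_2$.

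\emph{The remaining terms.} The small entries contribute $-\sum_jd_jv^j/j$ to $\Lambda(v)$. Their sum is $O(\sigma^2)$, so $|d_j|\lesssim\sigma^2\rho^{j-1}$. As $3\rho\le\sigma^{-0.005}$, the terms with $j>200L/\ln\sigma$ total $O(\sigma^3\eps)$. Let $h$ be the sum of the terms with $2\le j\le200L/\ln\sigma$ and $j$ not covered. The first claim now follows from \eqref{eq:covered} and \eqref{eq:large}.

\emph{From $-u$ to $u$.} Consider a point with $|u|\ge\sigma^{-1/5}$ and $|h(u)|\le1$. By \eqref{eq:graeffe},
\[
F(u)=\frac{F_2(u^2)-F_2'(u^2)}{F(-u)}+F'(u)e^{-\Lambda(-u)}.
\]
Since $h$ is odd and $\Re u>0$, we have $-\Lambda(-u)=h(u)+O(\eps e^{\sigma^{1.3}})$. In particular $|F(-u)|\asymp|F'(-u)|$. By Lemmas~\ref{l:compare} and~\ref{l:square}, the first term is $O(\eps\sigma^6Me^{-cB})$. By \eqref{eq:decay}, the second is $F'(u)e^{h(u)}+O(\eps e^{\sigma^{1.3}}Me^{-B/12})$. Both errors are negligible, because $B\ge\sigma^{1.6}$. \qed

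\end{document}
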